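# Space and Time Lower Bounds for Kernel Density Estimation from Partial Match

Claude

*Autonomous unpublished manuscript*

## Abstract

Backurs, Indyk and Wagner (2019) showed that kernel densities of value at least $\tau$ can be estimated with space linear in $1/\tau$ and query time $1/\sqrt\tau$. The exponent has since been lowered. To our knowledge, however, no lower bound, even a conditional one, has excluded polylogarithmic query time in the same space.

We give such a lower bound, assuming a quantitative form of the curse of dimensionality for partial match. For the Laplacian, exponential and Gaussian kernels, any space polynomial in $1/\tau$ forces query time polynomial in $1/\tau$: space $\tau^{-s}$ requires time $\tau^{-1/s^{1+o(1)}}$. Under the same assumption, we determine which monotone radial kernels escape this bound, and we show that the classical $N^{O(1/\gamma^2)}$ space for $(1+\gamma)$-approximate near neighbor search is essentially optimal for every subpolynomial query time. The lower bounds follow from an unconditional reduction from exact search in dimension $c\log n$ to approximate search with gap about $1/\sqrt c$.

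## 1 Introduction

Let $k:\mathbb R^d\times\mathbb R^d\to[0,1]$ be a kernel and $X\subset\mathbb R^d$ a dataset. The kernel density at a point $y$ is

$$\mathrm{KDE}_X(y)=\frac1{|X|}\sum_{x\in X}k(x,y).$$

We wish to preprocess $X$ so that this value can be quickly approximated to within $1\pm\epsilon$ whenever it is at least $\tau$. The most studied cases are the Laplacian kernel $e^{-\|x-y\|_1/\sigma}$, the exponential kernel $e^{-\|x-y\|_2/\sigma}$ and the Gaussian kernel $e^{-\|x-y\|_2^2/\sigma^2}$. We call these the *standard kernels*.

For constant $\epsilon$, random sampling needs space and time proportional to $1/\tau$. Hashing lowers the time to $1/\sqrt\tau$ [CS17], and [BIW19] showed that it does so without increasing the space. Smaller exponents were obtained in [CKNS20], but the query time remains a power of $1/\tau$. For polynomially decaying kernels, on the other hand, polylogarithmic time is possible [BCIS18]. Can the standard kernels be handled equally fast, in linear or even polynomial space?

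Hardness results based on the Strong Exponential Time Hypothesis (SETH) do not answer this question. In their instances $1/\tau$ or $1/\epsilon$ is so large that the reduction cannot afford even the linear preprocessing of [BIW19].

Table 1: Bounds for constant $\epsilon$, omitting $\mathrm{poly}(d)$ factors. The lower bounds assume Conjecture 1.

| Source | Kernels | Space | Query time |
|---|---|---|---|
| Random sampling | all | $1/\tau$ | $1/\tau$ |
| [BIW19] | Laplacian, exponential | $1/\tau$ | $\tau^{-1/2}$ |
| [CKNS20] | Gaussian | $\tau^{-1-o(1)}$ | $\tau^{-0.173-o(1)}$ |
| This paper | standard | $\mathrm{poly}(1/\tau)$ | at least $\tau^{-\Omega(1)}$ |
| This paper | standard | $\tau^{-s}$, large $s$ | at least $\tau^{-1/s^{1+o(1)}}$ |

**Our results.** We relate the question to *partial match*. In this problem one stores $n$ strings from $\{0,1\}^d$ and must decide whether any of them matches a query in $\{0,1,*\}^d$. Write $d=c\log n$. One can either scan all $n$ strings or tabulate all answers in space $n^{O(c)}$.

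The *curse of dimensionality* is the long-standing belief that one cannot do much better than both (see [BOR99]). Its strongest form, that time $o(n)$ requires space $2^{\Omega(d)}$, is false [CIP02, GGKS26]. We use the following much more conservative form, whose parametrization is ours.

**Conjecture 1.** *For every $\delta\in(0,1)$, every sufficiently large integer $c$, and every sufficiently large power of two $n$, no data structure for partial match in dimension $c\log n$ has both space $n^{c^{1-\delta}}$ and query time $n^{c^{-\delta}}$.*

The space bounds of [CIP02, GGKS26] are $n^{\Omega(c)}$ already for query time $n^{0.99}$. Space $n^{\Omega(c)}$ is provably necessary for decision trees and for a constant number of probes [Păt11]. Our main theorem is the following.

**Theorem 2.** *Assume Conjecture 1, and let $k$ be a standard kernel. For every $s\ge1$ there is $q>0$ such that no KDE data structure with $\epsilon=1/4$ has space $\mathrm{poly}(d)\,\tau^{-s}$ and query time $\mathrm{poly}(d)\,\tau^{-q}$. Moreover:*

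- *For every $\delta\in(0,1)$ and all sufficiently large $s$, one can take $q=s^{-1-\delta}$.*
- *The bound holds for datasets of at most $1/\tau$ points in dimension $O_s(\log(1/\tau))$.*

The data structure is arbitrary, and its preprocessing time is unrestricted. The constant $q$ for $s=1$ is not explicit. Removing the assumption would give a polynomial cell-probe lower bound for an explicit static problem, which is a major open question. The following consequence of our reduction is unconditional.

**Theorem 3.** *Suppose a standard kernel has a KDE data structure with $\epsilon=1/4$, space $\mathrm{poly}(d,1/\tau)$ and query time $\mathrm{poly}(d)\,T(1/\tau)$, where $T\geq 1$ is nondecreasing. Then partial match in every dimension $d=c\log n$ has a data structure with space $S=n^{c^{2/3+o(1)}}$ and query time $\mathrm{poly}(d)\,T(S)$. Here $c$ may depend on $n$, and $o(1)$ refers to $c\to\infty$.*

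For instance, polylogarithmic KDE queries would give $\mathrm{poly}(d)$-time partial match in space $2^{d^{5/6+o(1)}}$ for all $d\ge\log^2n$.

The reduction also applies to $(1+\gamma)$-approximate near neighbor search on $N$ points. This problem can be solved with space $\mathrm{poly}(d)\,N^{O(1/\gamma^2)}$ and query time $\mathrm{poly}(d,\log N,1/\gamma)$ [IM98, KOR00]. We show that the power $2$ cannot be lowered.

**Theorem 4.** *Assume Conjecture 1. For every $\delta\in(0,1)$ and every sufficiently small $\gamma>0$, no data structure for $(1+\gamma)$-approximate near neighbor search in $\ell_1$ or $\ell_2$ has space $\mathrm{poly}(d)\,N^{1/\gamma^{2-\delta}}$ and query time $\mathrm{poly}(d)\,N^{\gamma^\delta}$.*

Finally, we locate the boundary between hard and easy kernels. A nondecreasing function $\phi$ is *slowly varying* if $\phi(2t)/\phi(t)\to1$ as $t\to\infty$.

**Theorem 5.** *Let $k(x,y)=e^{-\phi(\|x-y\|)}$, where the norm is $\ell_1$ or $\ell_2$ and $\phi:[0,\infty)\to[0,\infty)$ is nondecreasing and unbounded.*

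- *If $\phi$ is slowly varying, then for every $\delta>0$ there is a KDE data structure that stores $O(1/(\tau\epsilon^2))$ points and hash values and has query time $\mathrm{poly}(d)\,\tau^{-\delta}/\epsilon^2$.*
- *Otherwise, assuming Conjecture 1, the conclusions of Theorem 2 hold for $k$.*

Thus $e^{-\log^{100}(1+\|x-y\|)}$ is easy, while $e^{-\|x-y\|^{0.01}}$ is hard.

**Our techniques.** KDE solves near neighbor search on $N$ points with gap $\gamma$ when $1/\tau=N^{\Theta(1/\gamma)}$. A reduction from partial match is therefore useless unless $\gamma\gg1/c$, since otherwise $1/\tau$ is already as large as the table of all answers. Earlier gap-producing reductions have $\gamma$ of order $1/c^2$ or smaller. We obtain a gap of about $1/\sqrt c$.

View partial match as asking whether some stored set is contained in a query set. We first spend space to ensure that each stored set occupies at most a $1/b$ fraction of the universe. We then encode the query by a code with the following property. Each small set $A$ selects about a $1/b$ fraction of the codeword, its *view*, and changing a single bit inside $A$ changes a fifth of the view. The dataset lists all views consistent with containment. Agreement on a $1/b$ fraction of the coordinates corresponds to correlation $1/\sqrt b$, and this is the gap.

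The main difficulty is that every loss must be $b^{o(1)}$, independently of $n$. Even a factor of $\log\log n$ in the length of a view would be fatal. We achieve this by combining a Reed–Muller code with an algebraic-geometry code.

### 1.1 Related work

Upper bounds for high-dimensional KDE appear in [CS17, BCIS18, BIW19, CKNS20, GW26]. The manuscript [Ano25] lowers the Gaussian query exponent to about $0.05$ using larger polynomial space. The first part of Theorem 5 is included to complete the classification. It combines the distance levels of [CKNS20] with the independently subsampled tables of [BIW19].

SETH-based lower bounds for kernel sums appear in [BIS17, CS19, AG24], and a single-probe bound appears in [CS17]. The passage from near neighbor search to KDE by a choice of bandwidth is standard in this literature.

For near neighbor search, [AIP06] proved that $t$ probes require space $N^{\Omega(1/(t\gamma^2))}$. This is tight for constant $t$ and vacuous for $t\gg1/\gamma^2$. Tight tradeoffs are known in a hashing model [ALRW17]. Under SETH or its nonuniform version, the preprocessing or space exponent must grow as $\gamma\to0$ [Rub18, GGKS26], but no rate is obtained.

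Placing short proofs in the dataset is the distributed PCP method of [ARW17], into which [Rub18] introduced algebraic-geometry codes. Starting from exact inner product problems in dimension $c\log n$, gaps of roughly $c^{-6}$ and $c^{-2}$ were obtained in [CW19] and [AR24], respectively. Those reductions are offline and enlarge the instance only slightly. Ours uses much more space in exchange for the larger gap.

We also borrow the width reduction of [Sch05] and the expander batch codes of [IKOS04]. Decoding many Reed–Muller symbols along one algebraic curve, with a descent to a subfield, appears in [CXY20].

## 2 Preliminaries

Logarithms are base 2, and $n\geq 2$ is a power of two. We identify sets with their indicator vectors.

**Kernel density estimation.** We use the promise version of the problem, as in [BIW19].

**Definition 6.** *A KDE data structure preprocesses $X$, $\tau$ and $\epsilon$. For each fixed query $y$ with $\mathrm{KDE}_X(y)\ge\tau$, it returns a value in $(1\pm\epsilon)\mathrm{KDE}_X(y)$ with probability at least $2/3$.*

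**Model.** Conjecture 1 and the lower bounds refer to randomized cell-probe data structures that answer each fixed query correctly with probability $2/3$. Space is the number of bits stored, and time is the number of bits read. Words of polylogarithmic length would change nothing. Our query procedures run in polynomial time apart from their calls to the assumed data structure, so the reductions also apply on a RAM. The upper bound in Theorem 5 charges unit cost for real arithmetic and for evaluating $\phi$.

**Subset queries.** Here we store sets $A_1,\dots,A_n$ and must decide whether a query set $Q$ contains one of them. Partial match in dimension $d$ is a subset query over a universe of size $2d$. A string $x$ becomes $\{(j,x_j):j\in[d]\}$, and a pattern becomes the set of pairs that it allows.

**The gap problem.** All our lower bounds pass through the following problem.

**Definition 7.** *In $\mathrm{Gap}(N,r,\gamma)$, the dataset has at most $N$ points of $\{0,1\}^{3r}$, and a query is a point $y\in\{0,1\}^{3r}$ with $\|y\|_1=r$. The answer must be "near" if some data point is within Hamming distance $r$ of $y$. It must be "far" if all data points are at distance more than $(1+\gamma)r$.*

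## 3 The Reduction

**Theorem 8.** *There is a function $\Lambda=\Lambda(b)=b^{o(1)}$ with the following property. For all integers $b\ge2$ and $w\ge\log n$, there is $r=O(\Lambda^2b^2w)$ such that, whenever*

$$N\ge2^{\Lambda w}\qquad\text{and}\qquad\gamma\le\frac1{\Lambda\sqrt b},$$

*a data structure for $\mathrm{Gap}(N,r,\gamma)$ with space $S\geq1$ and query time $T\geq1$ yields a subset query data structure for $n$ subsets of $[bw]$. It has space $n^bS\cdot\mathrm{poly}(bw)$ and query time $T\cdot\mathrm{poly}(bw)$.*

**Example.** Represent $Q\subseteq[bw]$ by a $\pm1$ vector, and a set $A$ of size $w$ by its indicator. If $A\subseteq Q$, the cosine of the angle between them is $1/\sqrt b$. If a fifth of $A$ is missing from $Q$, it is $0.6/\sqrt b$, which gives the desired gap. If only one element is missing, however, it is $(1-2/w)/\sqrt b$, and the gap vanishes as $w$ grows. The next lemma makes one missing element look like a missing fifth.

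**Lemma 9.** *There is $\Lambda_0(b)=b^{o(1)}$ such that for all $b\ge2$ and $w\ge1$ there exist:*

- *integers $B\le\Lambda_0w$ and $K\le\Lambda_0b$, with $K$ even;*
- *an $\mathbb F_2$-linear map $E:\{0,1\}^{bw}\to\{0,1\}^{B\times K}$;*
- *a map $\pi_A:[B]\to[K]$ for every $A\subseteq[bw]$ with $|A|\le w$.*

*Define the view $V_A(z)=\big(E(z)_{\beta,\pi_A(\beta)}\big)_{\beta\in[B]}$. Whenever $z$ and $z'$ differ at an element of $A$, their views differ in at least $B/5$ positions.*

A view reads one entry from each row of $E(z)$. We next convert agreement with a view into Hamming distance.

**Lemma 10.** *In the setting of Lemma 9, let $r=1600K(2bw+B+1)$. There are points $x(A,v)$ and $y(Q)$ in $\{0,1\}^{3r}$, defined for $|A|\le w$, $v\in\{0,1\}^B$ and $Q\subseteq[bw]$, such that $\|y(Q)\|_1=r$ and:*

- *if $v=V_A(Q)$, then $\|x(A,v)-y(Q)\|_1\le r$;*
- *if $v$ and $V_A(Q)$ differ in at least $B/5$ positions, then $\|x(A,v)-y(Q)\|_1>\big(1+\frac1{5\sqrt K}\big)r$.*

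*The point $y(Q)$ is computable in time $\mathrm{poly}(bw)$ from $\mathrm{poly}(bw)$ stored bits.*

For $|A|\le w$, define

$$X(A)=\{x(A,V_A(Z)):A\subseteq Z\subseteq[bw]\}.$$

This set has at most $2^B$ points, and it contains a point near $y(Q)$ exactly when $A\subseteq Q$. Algorithm 1 handles larger sets by testing $w$ of their elements at a time. A successful test on a large set reveals $w$ elements of $Q$, so there can be only a few such tests. The analysis is in Appendix A.

---

**Algorithm 1: Subset queries from Gap queries**

**Preprocessing.** Input: $A_1,\dots,A_n\subseteq[bw]$. Store the sets and call $\mathrm{Build}(\emptyset)$.

$\mathrm{Build}(U)$:

1. Let $A_i^U$ be the $w$ smallest elements of $A_i\setminus U$, or all of them if there are fewer.
2. For each dyadic interval $I\subseteq[n]$, build a Gap structure $D_{U,I}$ on $\bigcup_{i\in I}X(A_i^U)$.
3. For each $i$ with $|A_i\setminus U|>w$, call $\mathrm{Build}(U\cup A_i^U)$.

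**Query.** Input: $Q\subseteq[bw]$. Compute $y(Q)$, set $U=\emptyset$, and repeat:

1. If $D_{U,[n]}$ answers "far" on $y(Q)$, return NO.
2. By binary search over the dyadic intervals, find the least $i$ with $A_i^U\subseteq Q$.
3. If $|A_i\setminus U|\le w$, return YES. Otherwise set $U\leftarrow U\cup A_i^U$.

---

### 3.1 A Code with Robust Views

We now construct the code of Lemma 9. It uses two ingredients, both proved in Appendix B. The first spreads any small set over distinct buckets.

**Lemma 11.** *Let $\Delta=\lceil\log b\rceil+3$ and $W=\Delta w$. There are buckets $R_1,\dots,R_W\subseteq[bw]$, each of size $b$, such that every $A$ with $|A|\le w$ has an injection $\rho:A\to[W]$ with $j\in R_{\rho(j)}$ for all $j\in A$.*

The second replaces Lagrange interpolation when the field is much smaller than the number of interpolation points.

**Lemma 12.** *Let $p\ge8$ be a power of two, let $\mathbb F=\mathbb F_{p^2}$, and let $W\ge1$. There are an integer $M$ with $W\le M\le p^2W$ and functions $\lambda_1,\dots,\lambda_W:[M]\to\mathbb F$ such that:*

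- *$\lambda_i(u)=\mathbf 1[i=u]$ for all $i,u\in[W]$;*
- *for every polynomial $G$ over $\mathbb F$ of total degree at most $(p-1)/6$, the function $u\mapsto G(\lambda_1(u),\dots,\lambda_W(u))$ is either identically zero or nonzero on at least half of $[M]$.*

*Proof of Lemma 9.* Let $m=\lceil\sqrt{\log b}\rceil$ and $h=2^m$, so that $h^m\ge b$. Let $p$ be the least power of two exceeding $6mh$. Take the buckets of Lemma 11 and the functions of Lemma 12. Fix $H\subseteq\mathbb F_p$ of size $h$, and injections $\iota_i:R_i\to H^m$.

*The encoding.* For $z\in\{0,1\}^{bw}$, let $f_i^z$ be the $m$-variate polynomial of individual degree less than $h$ that equals $z_j$ at $\iota_i(j)$ for each $j\in R_i$ and vanishes on the rest of $H^m$. Put

$$F^z(u,\xi)=\sum_{i=1}^W\lambda_i(u)f_i^z(\xi),\qquad u\in[M],\ \xi\in\mathbb F^m.$$

The rows of $E(z)$ are indexed by $(u,t,\omega)\in[M]\times\mathbb F_p\times\mathbb F$, and its columns by $\xi\in\mathbb F_p^m$. The entry is $\mathrm{Tr}(\omega F^z(u,\xi))$, where $\mathrm{Tr}:\mathbb F\to\mathbb F_2$ is the trace. It does not depend on $t$. The map $E$ is $\mathbb F_2$-linear because the characteristic is two. Since $p\le12mh$ and $m^2\le\log b+2m$,

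$$B=Mp^3\le p^5\Delta\,w,\qquad K=p^m\le(48m)^m\,b.$$

We may thus take $\Lambda_0=\max\{p^5\Delta,(48m)^m\}=b^{o(1)}$. Restricting the columns to the subfield is essential, as using all of $\mathbb F^m$ would give $K\approx b^2$.

*The views.* Given $A$, take $\rho$ from Lemma 11. Set $\xi_{\rho(j)}=\iota_{\rho(j)}(j)$ for $j\in A$, and $\xi_i=0$ for all other $i\in[W]$. Fix $\theta\in\mathbb F\setminus\mathbb F_p$ and write

$$\Gamma(u):=\sum_{i=1}^W\lambda_i(u)\xi_i=\Gamma_0(u)+\theta\,\Gamma_1(u),\qquad\Gamma_0(u),\Gamma_1(u)\in\mathbb F_p^m.$$

Define $\pi_A(u,t,\omega)=\Gamma_0(u)+t\,\Gamma_1(u)$.

*The distance.* By linearity, it suffices to show that $V_A(z)$ has weight at least $B/5$ whenever $z_j=1$ for some $j\in A$.

The function $u\mapsto F^z(u,\Gamma(u))$ is a polynomial in $\lambda_1(u),\dots,\lambda_W(u)$ of degree at most $1+m(h-1)\le(p-1)/6$. At $u=\rho(j)$ it equals $z_j=1$. By Lemma 12, it is nonzero for at least half of all $u$.

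Fix such a $u$. The univariate polynomial $t\mapsto F^z(u,\Gamma_0(u)+t\Gamma_1(u))$ has degree less than $p/6$ and is nonzero at $t=\theta$. It is therefore nonzero for at least $5/6$ of all $t\in\mathbb F_p$. For each such $t$, exactly half of all $\omega$ give trace $1$. The relative weight of the view is at least $\frac12\cdot\frac56\cdot\frac12>\frac15$. ∎

## A Proof of Theorem 8

*Proof of Lemma 10.* We use a discrete form of hyperplane rounding [Cha02]. Append a zero column to $E$, so that its rows have odd length $K+1$. For a uniformly random pair $(\beta,\zeta)\in[B]\times\{0,1\}^{K+1}$, consider the two bits

$$v_\beta\oplus\zeta_{\pi_A(\beta)}\qquad\text{and}\qquad\mathrm{Maj}\big(E(Q)_\beta\oplus\zeta\big),\tag{1}$$

where $E(Q)_\beta$ is row $\beta$. The first depends only on $(A,v)$, and the second only on $Q$.

The majority of $K+1$ uniform bits disagrees with any given one of them with probability $(1-\kappa)/2$, where $\kappa=2^{-K}\binom K{K/2}\ge1/\sqrt{2K}$. The first bit in (1) is coordinate $\pi_A(\beta)$ of the uniform string $E(Q)_\beta\oplus\zeta$, flipped exactly when $v_\beta\ne V_A(Q)_\beta$. Hence, if $v$ and $V_A(Q)$ differ in an $\eta$ fraction of positions, the bits in (1) disagree with probability

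$$\frac{1-\kappa}2+\kappa\eta.\tag{2}$$

Draw $r$ independent pairs $(\beta,\zeta)$, and let $x',y'\in\{0,1\}^r$ be the resulting strings. By Hoeffding's inequality, $\|x'-y'\|_1/r$ deviates from (2) by more than $\kappa/40$ with probability at most $2e^{-r/(1600K)}$. There are at most $2^{2bw+B}$ triples $(A,v,Q)$. By the choice of $r$, some outcome has deviation at most $\kappa/40$ for all of them. Fix and store this outcome, along with the matrix of $E$.

Let $r_0=\lfloor r(\frac{1-\kappa}2+\frac\kappa{40})\rfloor\le r/2$. If $\eta=0$ then $\|x'-y'\|_1\le r_0$. If $\eta\ge1/5$ then $\|x'-y'\|_1\ge r_0+0.15\kappa r$. With a bar denoting complementation, set

$$x(A,v)=(x',\overline{x'},1^{r-2r_0},0^{2r_0}),\qquad y(Q)=(y',\overline{y'},0^r).$$

Then $\|y(Q)\|_1=r$, and the distance between the two points is $2\|x'-y'\|_1+r-2r_0$. This is at most $r$ in the first case and at least $(1+0.3\kappa)r$ in the second. Finally, $0.3\kappa>1/(5\sqrt K)$. ∎

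*Proof of Theorem 8.* Let $\Lambda=5\Lambda_0$, and take $r$ from Lemma 10. Every dataset in Algorithm 1 has at most $n2^B\le2^{\Lambda w}\le N$ points, and $\gamma\le1/(5\sqrt K)$.

**Correctness:** Let $|A|\le w$. If $A\subseteq Q$, then $X(A)$ contains $x(A,V_A(Q))$, which is within distance $r$ of $y(Q)$. If $A\not\subseteq Q$, then every $Z\supseteq A$ differs from $Q$ inside $A$. By Lemmas 9 and 10, all of $X(A)$ is then at distance more than $(1+\gamma)r$ from $y(Q)$. So $D_{U,I}$ decides whether $A_i^U\subseteq Q$ for some $i\in I$.

Suppose all Gap answers are correct. Then the query maintains $U\subseteq Q$. It returns NO only if no $A_i^U$, and hence no $A_i$, is contained in $Q$. It returns YES only if $A_i\subseteq U\cup A_i^U\subseteq Q$.

**Query time:** Each update adds exactly $w$ elements to $U$ and leaves an element of $A_i$ outside $U$. There are thus at most $b-1$ updates and at most $b(1+\log n)$ Gap queries. For fixed $Q$, the sequence of queries in an error-free execution is deterministic. We replace each structure by the majority vote of $O(\log(bw))$ independent copies. A union bound over that sequence gives success probability $2/3$.

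**Space usage:** The recursion has depth at most $b-1$ and branching at most $n$, so it makes at most $2n^{b-1}$ calls. Each call builds fewer than $2n$ structures. The stated bound covers these, their copies, the input sets and the description of $y(\cdot)$. ∎

## B Buckets and Interpolation

*Proof of Lemma 11.* Take $\Delta$ independent uniformly random partitions of $[bw]$ into $w$ labeled buckets of size $b$. By Hall's theorem, it suffices that every set of size $\nu\le w$ meets at least $\nu$ buckets. If this fails, there are a set of size $\nu$ and a family of $\nu$ buckets that includes every bucket meeting the set.

Fix the set and the labels of the family, with $\nu_l$ labels from partition $l$. By the AM–GM inequality, the probability of this event is at most

$$\prod_{l=1}^\Delta(\nu_l/w)^\nu\le\big(\nu/(\Delta w)\big)^{\Delta\nu}.$$

Since $\Delta^{\Delta-1}\ge16b^2$, the total failure probability is at most

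$$\sum_{\nu=1}^w\binom{bw}\nu\binom{\Delta w}\nu\Big(\frac\nu{\Delta w}\Big)^{\Delta\nu}\le\sum_{\nu\ge1}\big(e^2b\,\Delta^{1-\Delta}\big)^\nu\le\sum_{\nu\ge1}4^{-\nu}<1.\qquad∎$$

*Proof of Lemma 12.* We use the tower of Garcia and Stichtenoth [GS96]. For every $l\ge1$, it provides a function field with constant field $\mathbb F_{p^2}$, genus $\mathfrak g<p^l$, and at least $(p-1)p^l+1$ rational places.

Choose the least $l\ge1$ with $p^l\ge W$. Put $M=(p-1)p^l$, so that $W\le M\le p^2W$. Fix distinct rational places $P_\infty,P_1,\dots,P_M$, and let $D=3p^lP_\infty$.

The divisor $D-P_1-\dots-P_W$ has degree at least $2\mathfrak g$. By the Riemann–Roch theorem, its Riemann–Roch space has codimension exactly $W$ in $\mathcal L(D)$. Evaluation at $P_1,\dots,P_W$ therefore maps $\mathcal L(D)$ onto $\mathbb F^W$. Let $\lambda_i$ be a preimage of the $i$th unit vector, and write $\lambda_i(u)$ for its value at $P_u$.

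The function $G(\lambda_1,\dots,\lambda_W)$ has no pole outside $P_\infty$, and its pole order there is at most $3p^l(p-1)/6=M/2$. Unless it is zero, it has at most $M/2$ zeros. ∎

## C Proofs of the Lower Bounds

To apply Theorem 8 to partial match in dimension $c\log n$, we choose $2\le b\le c$ and set $w=\lceil2c\log n/b\rceil$. The universe then fits in $[bw]$, and

$$\log n\le w\le(3c/b)\log n.\tag{3}$$

**Proposition 13.** *Assume Conjecture 1. Let $\delta\in(0,1)$, and let $\gamma>0$ be sufficiently small. For every sufficiently large $N$ there is $r=O_\gamma(\log N)$ such that $\mathrm{Gap}(N,r,\gamma)$ has no data structure with space $N^{1/\gamma^{2-\delta}}$ and query time $N^{\gamma^\delta}$.*

*Proof.* Here $o(1)$ refers to $\gamma\to0$. Put

$$g=1/\gamma,\qquad c=\lceil g^2\rceil,\qquad b=\lceil g^{2-\delta/2}\rceil,\qquad\alpha=3\Lambda(b)c/b=g^{\delta/2+o(1)}.$$

For small $\gamma$ we have $\Lambda\sqrt b\le g$. Given $N$, define $n$ by $\log n=\lfloor(\log N)/\alpha\rfloor$. By (3), for large $N$,

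$$2^{\Lambda w}\le n^\alpha\le N\le n^{2\alpha}.$$

So Theorem 8 applies, with $r=O_\gamma(\log N)$. A Gap structure with the stated bounds would solve partial match in dimension $c\log n$ with

$$\text{space }\ n^{\,b+2\alpha g^{2-\delta}}\,\mathrm{polylog}\,n\qquad\text{and time }\ n^{\,2\alpha g^{-\delta}}\,\mathrm{polylog}\,n.$$

The two exponents are $g^{2-\delta/2+o(1)}$ and $g^{-\delta/2+o(1)}$. For small fixed $\gamma$, they are strictly less than $c^{1-\delta/5}$ and $c^{-\delta/5}$, respectively. For large $N$ this contradicts Conjecture 1 with parameter $\delta/5$. ∎

*Proof of Theorem 4.* On the Boolean cube, the squared $\ell_2$ distance equals the $\ell_1$ distance, and $(1+\gamma)^2\le1+3\gamma$. A near neighbor structure for either norm thus solves $\mathrm{Gap}(N,r,3\gamma)$ if we check the distance of the point it returns. Apply Proposition 13 with $3\gamma$ and $\delta/2$. For small $\gamma$, both of its exponents are strictly larger than those in Theorem 4, which absorbs the $\mathrm{polylog}\,N$ factors. ∎

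We now pass to kernels $e^{-\phi(\|x-y\|)}$ as in Theorem 5.

**Lemma 14.** *Suppose $\phi$ is not slowly varying. There is $a\in(0,1]$ such that, for every $\gamma\in(0,1)$, there are arbitrarily small $\tau$ with the following property. For all $r$ and all $1\le N\le\tau^{-a\gamma/2}/10$, a $\mathrm{Gap}(N,r,\gamma)$ query reduces to one KDE query with $\epsilon=1/4$ and threshold $\tau$, on at most $1/\tau$ points in dimension $3r$. For the standard kernels, this holds for every $\tau\in(0,1)$ with $a=1/3$.*

*Proof.* There is $\eta\in(0,1]$ such that $\phi(2t_0)\ge e^\eta\phi(t_0)$ for arbitrarily large $t_0$. Starting at $t_0$, multiply the argument by $\sqrt{1+\gamma}$ a total of $J=\lceil2/\gamma\rceil\le3/\gamma$ times. This at least doubles it, so some step multiplies $\phi$ by at least $e^{\eta/J}$. With $a=\eta/3$, we obtain arbitrarily large $t$ such that

$$\phi\big(\sqrt{1+\gamma}\,t\big)\ge(1+a\gamma)\phi(t).\tag{4}$$

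For the standard kernels, (4) holds for every $t$ with $a=1/3$. Set $\tau=e^{-2\phi(t)}$, so that $N\le e^{a\gamma\phi(t)}/10$.

Scale the cube so that Hamming distance $r$ becomes distance $t$ in the given norm. Hamming distances above $(1+\gamma)r$ then become at least $\sqrt{1+\gamma}\,t$. If the origin is a data point, the answer is always "near". Otherwise add it to the dataset, and call the result $X$.

Every query $y$ is at distance exactly $t$ from the origin, and $|X|\le N+1\le e^{\phi(t)}$. Hence $\mathrm{KDE}_X(y)\ge\tau$. The quantity $|X|e^{\phi(t)}\mathrm{KDE}_X(y)$ is at least $2$ in the near case. By (4), it is at most $1+Ne^{-a\gamma\phi(t)}\le1.1$ in the far case. A $(1\pm\frac14)$-approximation distinguishes the two. ∎

*Proof of Theorem 2 and of the second part of Theorem 5.* A lower bound for large $s$ also holds for smaller $s$. So fix $\delta\in(0,1)$, let $s$ be large, and suppose a data structure exists with $q=s^{-1-\delta}$. Put $g=1/\gamma=s^{1+\delta/2}$. Then

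$$gs\le g^{2-\delta/3}\qquad\text{and}\qquad gq\le g^{-\delta/3}.$$

Take a small $\tau$ from Lemma 14 and let $N=\lfloor\tau^{-a\gamma/2}/10\rfloor$, so that $1/\tau\le N^{3g/a}$. For $r=O_\gamma(\log N)$ we obtain a Gap structure with space $N^{3gs/a}\,\mathrm{polylog}\,N$ and query time $N^{3gq/a}\,\mathrm{polylog}\,N$.

When $s$ is large and $\tau$ is then sufficiently small, these are at most $N^{g^{2-\delta/4}}$ and $N^{g^{-\delta/4}}$. This contradicts Proposition 13 with parameter $\delta/4$. The instances have at most $1/\tau$ points and dimension $3r=O_s(\log(1/\tau))$. ∎

*Proof of Theorem 3.* Apply Theorem 8 with $b=\lceil c^{2/3}\rceil$, $N=2^{\Lambda w}$ and $\gamma=1/(\Lambda\sqrt b)$. By (3), $\log N\le c^{1/3+o(1)}\log n$. Also $1/\gamma=c^{1/3+o(1)}$. Lemma 14 applies with

$$1/\tau=(10N)^{6/\gamma}\le n^{c^{2/3+o(1)}}.$$

The total space is at most $S=n^b\,\mathrm{poly}(d,1/\tau)=n^{c^{2/3+o(1)}}$, where we take $S\ge1/\tau$. The query time is $\mathrm{poly}(d)\,T(1/\tau)\le\mathrm{poly}(d)\,T(S)$. ∎

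**Remark.** Gap instances with $1/\tau=N^{\Theta(1/\gamma)}$ cannot give an exponent larger than $O(1/s)$. If $\gamma\ge C/s$ for a large constant $C$, the structure of [KOR00] fits in space $\tau^{-s}$. Otherwise, a linear scan examines only $\tau^{-O(1/s)}$ points.

## D KDE Data Structure for Slowly Varying Kernels

We prove the first part of Theorem 5. Constants may depend on $\phi$ and $\delta$. We may assume that $\tau$ is small, since otherwise random sampling suffices.

Let $L=\ln(1/\tau)$, and let $\eta=1/J$ for an integer $J\ge\max\{3,3/\delta\}$. Fix a query $y$ with $\mu=\mathrm{KDE}_X(y)\ge\tau$, and write $k_x=k(x,y)$. Points with $k_x\le\tau$ are handled by $O(1/\epsilon^2)$ uniform samples, since one sample has second moment at most $\tau\mu\le\mu^2$. The other points form the levels

$$X_j=\{x\in X:\tau^{(j+1)\eta}<k_x\le\tau^{j\eta}\},\qquad0\le j<J.$$

Fix $j$, and let $t_j=\sup\{t:\phi(t)<(j+1)\eta L\}$. This radius is independent of $y$ and tends to infinity as $\tau\to0$. All of $X_j$ lies within distance $t_j$ of $y$.

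**Hashing.** Let $\lambda=\eta L/(2t_j)$. We use a hash family whose collision probability $p_x$ between $x$ and $y$ is computable and satisfies

$$e^{-\lambda\|x-y\|}\le p_x\le e^{-\lambda\|x-y\|/2}.$$

For $\ell_1$, random binning has collision probability exactly $e^{-\lambda\|x-y\|_1}$ [RR07]. For $\ell_2$, we first apply a linear map $\Phi:\mathbb R^d\to\mathbb R^{O(d)}$ with $\|v\|_2/2\le\|\Phi v\|_1\le\|v\|_2$ for all $v$ [FLM77]. In both cases $p_x\ge\tau^{\eta/2}$ on $X_j$.

By slow variation, for small $\tau$,

$$\phi(4t_j/\eta)\le(1+\eta)\phi(t_j/2)\le(j+2)\eta L.$$

So points within distance $4t_j/\eta$ of $y$ have $k_x\ge\tau^{(j+2)\eta}$, while all other points have $p_x\le\tau$. For uniform $x\in X$, this gives

$$\mathbb E[p_x]\le\mu\tau^{-(j+2)\eta}+\tau\le2\mu\tau^{-(j+2)\eta}.\tag{5}$$

Next, choose a constant $t^*>0$ with $\phi(2t)\le2\phi(t)$ for all $t\ge t^*$. For $t^*\le t\le t_j$, let $i$ be least with $2^it>t_j$. Then $\eta L\le\phi(2^it)\le(2t_j/t)\phi(t)$, that is, $\lambda t\le\phi(t)$. For $t<t^*$ we have $\lambda t\le\lambda t^*\le\phi(t^*)$. Hence

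$$k_x/p_x\le e^{\phi(t^*)}=O(1)\qquad\text{for all }x\in X_j.\tag{6}$$

**The estimator.** As in [BIW19], each table has its own hash function and its own sample. The sample consists of $m=\lceil\tau^{3\eta-1}\rceil$ independent uniform points of $X$. The query picks a uniform point $x$ from its bin $\mathcal B$ and computes

$$Z=\mathbf 1[x\in X_j]\cdot\frac{k_x|\mathcal B|}{m\,p_x},$$

with $Z=0$ if the bin is empty. Then $\mathbb E[Z]$ is the contribution of $X_j$ to $\mu$.

To bound $\mathbb E[Z^2]$, we expand it over ordered pairs of samples. Two distinct samples both collide with $y$ with probability at most that of the second one alone. By (5) and (6),

$$\begin{aligned}\mathbb E[Z^2]&\le\frac1m\,\mathbb E\Big[\mathbf 1_{X_j}\frac{k_x^2}{p_x}\Big]+\mathbb E\Big[\mathbf 1_{X_j}\frac{k_x^2}{p_x^2}\Big]\,\mathbb E[p_x]\\&\le O(\mu/m)+\mu\tau^{(j-1)\eta}\cdot2\mu\tau^{-(j+2)\eta}=O(\mu^2\tau^{-3\eta}).\end{aligned}$$

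We average $O(\tau^{-3\eta}/\epsilon^2)$ independent tables per level and add the results. Chebyshev's inequality gives a $(1\pm\epsilon)$-approximation with probability $2/3$. The tables hold $O(1/(\tau\epsilon^2))$ points and hash values in total. Each is queried in $\mathrm{poly}(d)$ time, and $3\eta\le\delta$. ∎
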